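\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\at}{at}

\title{\bf How far nonlinear maps can improve\\ the invariance principle of random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Popescu and Zhou showed that a random projection from $\R^n$ to $\R^m$ preserves the law of the inner product of two independent vectors with i.i.d.\ entries, up to an error $O(n^{-1/2}+m^{-1/2})$. We replace the projection by an arbitrary map, drawn independently of the data, and the two vectors by $p$ i.i.d.\ vectors. The error is the distance, over rectangles, between the joint laws of the inner products of distinct vectors. For atomless standardized entries with a finite third moment, we prove that the least possible error as $n\to\infty$ is
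\[
m^{-3/2}\quad (p=3),\qquad\qquad \min\Big\{\frac pm,\ \frac1{\sqrt m}\Big\}\quad (p\ge4),
\]
up to factors logarithmic in $m$ and $p$. For each fixed $p\ge4$ it is exactly of order $1/m$. Thus, up to logarithms, the rate $m^{-1/2}$ is the best among all maps precisely when there are at least $\sqrt m$ vectors. The lower bounds need no regularity or moment assumption on the map. The upper bounds are attained by nonrandom maps.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Johnson--Lindenstrauss lemma; random projection; invariance; nonlinear embedding; Gram matrix; lower bound; rate of convergence}

\section{Introduction}

Many methods of data analysis look at their input only through inner products. When the input has very high dimension, one would like to move it to a smaller space in which the inner products look the same. The basic tool is the following result \cite{JL}.

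\begin{lemma}[Johnson and Lindenstrauss]
Let $0<\varepsilon<1$ and $p\ge 2$. Any $p$ points of $\R^n$ can be mapped linearly into $\R^m$, with $m=O(\varepsilon^{-2}\log p)$, so that each distance is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$.
\end{lemma}

Larsen and Nelson proved that this dimension cannot be reduced, over nearly the whole range of $\varepsilon$, first for linear maps \cite{LN1} and then for all maps \cite{LN2}.

Duan, Popescu and Zhou \cite{DPZ} found a counterpart for random vectors, in which only the \emph{law} of an inner product has to survive. Let $X,Z\in\R^n$ and $S\in\R^{m\times n}$ be independent, each with i.i.d.\ standardized entries having enough moments. Their invariance principle is
\begin{equation}\label{eq:DPZ}
\sup_t\Big|\p\Big(\frac{\ip{SX}{SZ}}{\sqrt{m^2n+mn^2}}<t\Big)-\p\Big(\frac{\ip XZ}{\sqrt n}<t\Big)\Big|=O\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big).
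\end{equation}
They give heuristic reasons to expect that the term $m^{-1/2}$ is needed for their projection, and they point to $p>2$ vectors as a case left open.

This paper asks the question of Larsen and Nelson about \eqref{eq:DPZ}. If \emph{any} map into $\R^m$ is allowed, how well can the joint law of the inner products of $p$ random vectors be preserved? For large $n$ the original inner products are nearly independent Gaussians. So the question is how well the inner products of conditionally i.i.d.\ vectors in $\R^m$ can imitate independent Gaussians. We measure the error over rectangles and obtain the following.

\begin{enumerate}
\item For $p\ge4$ the least error is $\min\{p/m,\,m^{-1/2}\}$, up to logarithmic factors. For fixed $p\ge4$ it is exactly of order $1/m$.
\item For $p=3$ the least error is $m^{-3/2}$, up to logarithmic factors.
\item The lower bounds rest on a structural lemma about an arbitrary law on $\R^m$. After a small set of vectors is shrunk, the rare large inner products carry only a small part of the second and third moments of the spectrum. Our constructions show that an exceptional set of this size can really be exploited.
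\end{enumerate}

Section~\ref{sec:main} states the theorems. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:proj} returns to maps on $\R^n$ and compares them with projections.

\subsection{Brief review of Gaussian approximation for Gram matrices}

The Gram matrix of $p$ standard Gaussian vectors in $\R^m$ is close in total variation to a Gaussian matrix when $m\gg p^3$, and not when $m\ll p^3$ \cite{BDER,JiangLi}. Signed triangles detect the difference \cite{BDER}, and four-cycles also matter when only some entries are observed \cite{BBH}. Over rectangles the dependence on $p$ is only logarithmic, by high-dimensional central limit theorems such as \cite{FK}. We will use the Edgeworth expansion of Koike \cite{Koike}. These results concern a prescribed law of the vectors.

The closest earlier result in which the law is free is due to Pinelis \cite{Pinelis}: a standard Gaussian is a product of two i.i.d.\ real random variables. For $p=2$ our problem therefore has error zero, already for $m=1$. We know of no earlier treatment of $p\ge3$.

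Several of our tools are borrowed. Bounding rank by traces is classical \cite{Alon}, and so is the use of four-cycles to measure quasirandomness \cite{CGW}. Discarding rows to get rid of sparse errors is familiar from matrix rigidity \cite{KR}. Our shrinking of vectors is a robust scatter estimator in the sense of Maronna \cite{Maronna}, and is related to the procedures in \cite{DV,Forster}. The constructions use real mutually unbiased bases \cite{MUB} and a form of Hoeffding's averaging argument for $U$-statistics \cite{Hoeffding}.

\section{Main theorems}\label{sec:main}

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. A \emph{rectangle} is a product of intervals of any kind, possibly unbounded or reduced to points. For random arrays $Y,Y'$ indexed by the pairs $1\le i<j\le p$, let
\[
\rho(Y,Y')=\sup_{I\text{ rectangle}}|\p(Y\in I)-\p(Y'\in I)|.
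\]
For fixed $p$ this is equivalent to the multivariate Kolmogorov distance. We write $G$ for an array of independent standard Gaussians, and $\gamma$ for the standard Gaussian measure in any dimension.

Let $\mu$ be a probability measure on $\R^m$, possibly random. Given $\mu$, draw $U_1,\dots,U_p$ independently from $\mu$, and put $K_\mu=(\ip{U_i}{U_j})_{i<j}$. The law of $K_\mu$ includes the randomness of $\mu$, just as the probability in \eqref{eq:DPZ} includes that of $S$. Define
\[
\delta_p(m)=\inf_{\mu\text{ random}}\rho(K_\mu,G),\qquad
\delta^*_p(m)=\inf_{\mu\text{ nonrandom}}\rho(K_\mu,G).
\]
Clearly $\delta_p(m)\le\delta_p^*(m)$. Both quantities are nondecreasing in $p$ and nonincreasing in $m$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all $m\ge2$ and $p\ge4$,
\[
\delta_3(m)\ge\frac{c}{m^{3/2}\sqrt{\log m}},\qquad
\delta_p(m)\ge\frac cm,\qquad
\delta_p(m)\ge\frac{c}{(\log m)^{3/2}}\min\Big\{\frac pm,\frac1{\sqrt m}\Big\}.
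\]
\end{theorem}

\begin{theorem}[Constructions]\label{thm:upper}
For all $m\ge2$ and $p\ge4$,
\[
\delta^*_3(m)\le C\Big(\frac{\log m}{m}\Big)^{3/2},\qquad
\delta^*_p(m)\le\frac{Cp^2}m,\qquad
\delta^*_p(m)\le C\log^2(mp)\min\Big\{\frac pm,\frac1{\sqrt m}\Big\}.
\]
\end{theorem}

These theorems translate into statements about dimension reduction. A \emph{random map} $f:\R^n\to\R^m$ is a jointly measurable function of its argument and of some randomness that is independent of the data. The map $f(x)=(m^2n+mn^2)^{-1/4}Sx$ in \eqref{eq:DPZ} is an example.

\begin{theorem}[Invariance principle for arbitrary maps]\label{thm:maps}
Let $X_1,\dots,X_p$ be i.i.d.\ random vectors in $\R^n$. Put
\[
W=\big(n^{-1/2}\ip{X_i}{X_j}\big)_{i<j},\qquad W_f=\big(\ip{f(X_i)}{f(X_j)}\big)_{i<j},\qquad \varepsilon_n=\rho(W,G).
\]
Every random map $f:\R^n\to\R^m$ satisfies
\[
\rho(W_f,G)\ge\delta_p(m),\qquad \rho(W_f,W)\ge\delta_p(m)-\varepsilon_n .
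\]
If the law of $X_1$ has no atoms, then
\[
\inf_{f\text{ nonrandom}}\rho(W_f,W)\le\delta_p^*(m)+\varepsilon_n .
\]
If the entries of $X_1$ are i.i.d.\ with mean $0$, variance $1$ and a finite third absolute moment, then $\varepsilon_n=O(n^{-1/2})$, with a constant depending only on $p$ and that moment.
\end{theorem}

\begin{remark}
For large $n$, accuracy $\varepsilon$ costs dimension $\varepsilon^{-2/3}$ for three vectors and $\min\{p/\varepsilon,\varepsilon^{-2}\}$ for $p\ge4$ vectors, up to powers of $\log(p/\varepsilon)$.

The map may depend on the law of the data but not on the sample. Otherwise it could embed the span of the sample isometrically in $\R^p$. As in \eqref{eq:DPZ}, only the laws of inner products of distinct vectors are compared. Our maps preserve neither norms nor individual inner products. Their role is to show that Theorem~\ref{thm:lower} is sharp up to logarithms.
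\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Write $K_{ij}=\ip{U_i}{U_j}$. If $\mu$ is nonrandom with second moment matrix $\Sigma$, then
\[
\E K_{12}K_{13}K_{23}=\tr\Sigma^3\ge m^{-1/2}(\tr\Sigma^2)^{3/2}=m^{-1/2}(\E K_{12}^2)^{3/2},
\]
while the same moment of $G$ is zero. This suggests a lower bound $m^{-1/2}$ for three vectors, which Theorem~\ref{thm:upper} shows to be false. The reason is that the moment can be carried by rare large values, which $\rho$ hardly sees. We need a version of the inequality for truncated inner products. Let
\[
h_t(x)=x\one_{\{|x|\le t\}},\qquad H_{ij}=h_T(K_{ij}).
\]

\subsection{Controlling the large inner products}

\begin{lemma}\label{lem:damp}
Let $\mu$ be nonrandom with bounded support, let $3\le p\le4\sqrt m$, and let $T\ge1$. Put
\[
\alpha_\mu=\p\Big(\max_{i<j\le p}|K_{ij}|>T\Big),\qquad \beta_\mu=\frac{\sqrt{m\alpha_\mu}}p .
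\]
There is a Borel function $w:\R^m\to[0,1]$ such that the quantities
\[
V_i=\sqrt{w(U_i)}\,U_i,\quad \Sigma=\E V_1V_1^T,\quad R_{ij}=\ip{V_i}{V_j}\one_{\{|K_{ij}|>T\}},\quad \tilde H_{ij}=\ip{V_i}{V_j}-R_{ij}
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\p(w(U_1)<1)\le C\beta_\mu$ and $\p(R_{12}\ne0)\le C\beta_\mu^2/m$.
\item[(b)] $\E R_{12}^2\le\frac18\tr\Sigma^2$ and $\tr\Sigma^2\le2\E H_{12}^2$.
\item[(c)] $\E\tilde H_{12}\tilde H_{13}\tilde H_{23}\ge\frac12\tr\Sigma^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscript $\mu$. If $\alpha=0$, take $w=1$. If $\alpha>1/10$, then $\beta\ge c$, and we take $w=0$. So assume $0<\alpha\le1/10$. Call a pair $(u,v)$ \emph{bad} if $|\ip uv|>T$.

\smallskip
\emph{Step 1: removing the points that lie in many bad pairs.}
Let $B$ be the set of $u$ for which $\mu\{v:(u,v)\text{ is bad}\}>1/p$. Suppose that one of the first $\lfloor p/2\rfloor$ sample points lies in $B$. It then forms a bad pair with one of the last $\lceil p/2\rceil$ points with conditional probability at least $1-e^{-1/2}>1/3$. Hence $1-(1-\mu(B))^{\lfloor p/2\rfloor}\le3\alpha$, which gives $\mu(B)\le18\alpha/p\le18\beta$.

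Let $D(u)=\one_{\{u\notin B\}}\,\mu\{v\notin B:(u,v)\text{ is bad}\}$, so that $D\le1/p$. Let $Q$ be the number of bad pairs in the sample with both points outside $B$. Then $\E Q=\binom p2\E D(U_1)$. Separating equal, disjoint and overlapping pairs,
\[
\E Q^2\le\E Q+(\E Q)^2+2(p-2)\binom p2\E D(U_1)^2\le3\E Q+(\E Q)^2 .
\]
By Cauchy--Schwarz, $\alpha\ge\p(Q>0)\ge\E Q/(3+\E Q)$. Thus $\E Q\le4\alpha$, and
\begin{equation}\label{eq:density}
\E D(U_1)\le12\alpha/p^2=12\beta^2/m .
\end{equation}
Put $d=\beta/m$ and $A=\{u\notin B:D(u)\le d\}$. Markov's inequality gives $\mu(A^c)\le30\beta$.

\smallskip
\emph{Step 2: shrinking the points of high leverage.}
Let $L=1/(8d)$. Starting from $w_0=\one_A$, define
\[
\Sigma_j=\E\, w_j(U_1)U_1U_1^T,\qquad
w_{j+1}(u)=\one_A(u)\max\{t\in[0,1]:\ t\,uu^T\preceq L\Sigma_j\}.
\]
Since $w_1\le w_0$, both sequences are nonincreasing, by induction. Moreover $w_{j+1}>0$ on the intersection of $A$ with the range of $\Sigma_j$. By induction again, all the $\Sigma_j$ have the same range, and it contains almost every point of $A$. Taking inverses on this range, we have $w_{j+1}(u)=\min\{1,L/(u^T\Sigma_j^{-1}u)\}$ for almost every $u\in A$. Therefore
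\[
L\,\mu(A\cap\{w_{j+1}<1\})\le\E\, w_{j+1}(U_1)\,U_1^T\Sigma_j^{-1}U_1=\tr(\Sigma_j^{-1}\Sigma_{j+1})\le m .
\]
Let $w=\lim w_j$. The sets $\{w_j<1\}$ increase to $\{w<1\}$, so $\mu\{w<1\}\le30\beta+m/L=38\beta$. Since $w$ vanishes off $A$, this and \eqref{eq:density} prove (a).

In the limit, $x=V_1$ satisfies $xx^T\preceq L\Sigma$, so $|x|^4\le L\,x^T\Sigma x$. Together with $(x^T\Sigma x)^2\le|x|^2\,x^T\Sigma^2x$, this gives $|x|^2\,x^T\Sigma x\le L\,x^T\Sigma^2x$ and $|x|^6\le L^2x^T\Sigma^2x$. Hence
\begin{equation}\label{eq:lev}
\E|V_1|^4\le L\tr\Sigma^2,\qquad \E\,|V_1|^2\,V_1^T\Sigma V_1\le L\tr\Sigma^3,\qquad \E|V_1|^6\le L^2\tr\Sigma^3 .
\end{equation}

\emph{Step 3: the remaining bad pairs.}
Let $\Gamma_{ij}$ be the indicator that $(U_i,U_j)$ is bad and both points lie in $A$. Then $|R_{ij}|\le|V_i||V_j|\Gamma_{ij}$ and $\E[\Gamma_{12}\mid U_1]\le d$. For every function $y\ge0$, the inequality between the arithmetic and geometric means gives
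\begin{equation}\label{eq:schur}
\E\, y(U_1)y(U_2)\Gamma_{12}\le\E\, y(U_1)^2\Gamma_{12}\le d\,\E\, y(U_1)^2 .
\end{equation}
With $y(U_i)=|V_i|^2$ we get $\E R_{12}^2\le dL\tr\Sigma^2=\frac18\tr\Sigma^2$. Also $\tr\Sigma^2=\E\tilde H_{12}^2+\E R_{12}^2$ and $|\tilde H_{12}|\le|H_{12}|$. This proves (b).

For (c), expand the product:
\[
\E\tilde H_{12}\tilde H_{13}\tilde H_{23}
=\tr\Sigma^3-3\E R_{12}V_1^T\Sigma V_2+3\E\ip{V_1}{V_2}R_{13}R_{23}-\E R_{12}R_{13}R_{23}.
\]
The third term equals $3\E\big|\E[V_1R_{13}\mid U_3]\big|^2\ge0$. By \eqref{eq:lev}, and \eqref{eq:schur} with $y(U_i)=|V_i|(V_i^T\Sigma V_i)^{1/2}$, the second term is at most $\frac38\tr\Sigma^3$ in absolute value. Finally,
\[
\E|R_{12}R_{13}R_{23}|\le\E|V_1|^2|V_2|^2|V_3|^2\Gamma_{12}\Gamma_{13}\Gamma_{23}\le\E|V_1|^6\Gamma_{12}\Gamma_{13}\le d^2L^2\tr\Sigma^3 .
\]
Since $1-\frac38-\frac1{64}>\frac12$, (c) follows.
\end{proof}

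\subsection{Triangles and four-cycles}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By monotonicity in $m$ and $p$, we may assume that $m$ is larger than an absolute constant and that $3\le p\le4\sqrt m$. Let $\mu$ be random. Replacing $U_i$ by $U_i\one_{\{|U_i|\le M\}}$ changes $\rho(K_\mu,G)$ by at most $p\,\p(|U_1|>M)$. So we may assume that $\mu$ is supported in a fixed ball. Put
\[
T=\sqrt{8\log(2m)},\qquad \alpha=\rho(K_\mu,G)+m^{-3},\qquad \beta=\sqrt{m\alpha}/p .
\]
All the claimed bounds are much larger than $m^{-3}$, so it suffices to prove them for $\alpha$. We may assume that $\alpha\le m^{-1/2}$ and that $\beta$ is below a small absolute constant. Indeed, otherwise $\alpha\ge c\min\{p^2/m,m^{-1/2}\}$, which implies the claims.

Apply Lemma~\ref{lem:damp} conditionally on $\mu$. Its construction is measurable in $\mu$. We write $\E_\mu$ for the conditional expectation, $\E$ for the full one, and $w_i=w(U_i)$. Since $\p(\max|G_{ij}|>T)\le p^2e^{-T^2/2}\le m^{-3}$, we have
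\[
\E\alpha_\mu\le\alpha,\qquad \E\beta_\mu^2\le\beta^2 .
\]
For $j\ge1$ we can write $h_t^j=\int_0^t js^{j-1}\big(\one_{(s,t]}+(-1)^j\one_{[-t,-s)}\big)ds$. This is a signed mixture of indicators of intervals, of total mass $2t^j$. So for distinct pairs $e_1,\dots,e_l$,
\begin{equation}\label{eq:transfer}
\Big|\E\prod_{i=1}^lh_t(K_{e_i})^{j_i}-\prod_{i=1}^l\int h_t^{j_i}d\gamma\Big|\le2^l\,t^{j_1+\dots+j_l}\,\alpha .
\end{equation}
As $\int h_1^2\,d\gamma>0.19$, Lemma~\ref{lem:damp}(a) gives
\begin{equation}\label{eq:corr}
\E\ip{V_1}{V_2}h_1(K_{12})=\E\sqrt{w_1w_2}\,h_1(K_{12})^2\ge0.19-2\alpha-C\beta\ge\tfrac1{10}.
\end{equation}
Cauchy--Schwarz in \eqref{eq:corr}, and Lemma~\ref{lem:damp}(b) with \eqref{eq:transfer}, show that
\begin{equation}\label{eq:HS}
\tfrac1{100}\le\E\tr\Sigma^2\le2(1+2T^2\alpha)\le3 .
\end{equation}

\emph{The bound $c/m$ for $p\ge4$.}
Consider two integral operators on $L^2(\mu)$. The one with kernel $\sqrt{w(u)w(v)}\ip uv$ has rank at most $m$ and Hilbert--Schmidt norm $(\tr\Sigma^2)^{1/2}$. Its Schatten $4/3$-norm is therefore at most $m^{1/4}(\tr\Sigma^2)^{1/2}$. For the one with kernel $h_1(\ip uv)$, the fourth power of the Schatten $4$-norm is
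\[
\kappa_\mu=\E_\mu\, h_1(K_{13})h_1(K_{23})h_1(K_{14})h_1(K_{24}),
\]
and $\E\kappa_\mu\le16\alpha$ by \eqref{eq:transfer}. The left side of \eqref{eq:corr} is the expected trace of the product of the two operators. H\"older's inequality, first for Schatten norms and then in $\mu$, gives
\[
\tfrac1{10}\le m^{1/4}(\E\tr\Sigma^2)^{1/2}(\E\kappa_\mu)^{1/4}\le C(m\alpha)^{1/4}.
\]
Thus $\alpha\ge c/m$.

\smallskip
\emph{Splitting the triangle moment.}
Let $b=1-w$ and $g=3w+b$, so that $0\le g\le3$ and $\E_\mu b_1\le C\beta_\mu$. The form
\[
t(f_1,f_2,f_3)=\E\, f_1(U_1)f_2(U_2)f_3(U_3)H_{12}H_{13}H_{23}
\]
is symmetric and trilinear. By \eqref{eq:transfer},
\[
8T^3\alpha\ge t(1,1,1)=t(w,w,w)+3t(w,w,b)+t(b,b,g).
\]
Note that $\tilde H_{ij}=\sqrt{w_iw_j}H_{ij}$. Lemma~\ref{lem:damp}(c), Jensen's inequality and \eqref{eq:HS} give
\[
t(w,w,w)\ge\tfrac12\E\tr\Sigma^3\ge\tfrac12m^{-1/2}\,\E(\tr\Sigma^2)^{3/2}\ge c\,m^{-1/2}.
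\]
Next, with $y_i=\sqrt{w_i}H_{i3}$,
\[
t(w,w,b)=\E\, b_3\big|\E[y_1V_1\mid U_3,\mu]\big|^2-\E\, b_3y_1y_2R_{12}\ge-T^2\,\E\big[\E_\mu b_3\cdot\E_\mu|R_{12}|\big].
\]
By parts (a) and (b) of the lemma and Cauchy--Schwarz, $\E_\mu|R_{12}|\le CT\beta_\mu/\sqrt m$. Hence $t(w,w,b)\ge-CT^3\beta^2/\sqrt m$. Altogether,
\begin{equation}\label{eq:master}
\frac c{\sqrt m}\le CT^3\alpha\Big(1+\frac{\sqrt m}{p^2}\Big)+|t(b,b,g)| .
\end{equation}

\emph{The case $p\ge4$.}
Integrate over $U_3$ first and apply Cauchy--Schwarz:
\[
t(b,b,g)^2\le\E\big[b_1^2b_2^2H_{12}^2\big]\cdot\E\big[g_3g_4H_{13}H_{23}H_{14}H_{24}\big].
\]
The first factor is at most $CT^2\beta^2$. The second equals
\[
\E\Big[g_3g_4\big(\E[H_{13}H_{14}\mid U_3,U_4,\mu]\big)^2\Big]\le9\,\E H_{13}H_{14}H_{23}H_{24}\le CT^4\alpha .
\]
So $|t(b,b,g)|\le CT^3\alpha\sqrt m/p$. Now \eqref{eq:master} gives $c\,m^{-1/2}\le CT^3\alpha(1+\sqrt m/p)$, which is the third bound of the theorem.

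\smallskip
\emph{The case $p=3$.}
Let $\sigma_i^2=\E[H_{i3}^2\mid U_i,\mu]$ for $i=1,2$, and $v=\int h_T^2\,d\gamma\le1$. By \eqref{eq:transfer},
\[
\E(\sigma_1^2-v)^2=\E H_{12}^2H_{13}^2-2v\,\E H_{12}^2+v^2\le8T^4\alpha .
\]
Use $|H_{12}|\le T$, Cauchy--Schwarz in $U_3$, and $\sigma_1\le1+|\sigma_1^2-v|$. This gives
\[
|t(b,b,g)|\le3T\,\E\big(\E_\mu b_1\sigma_1\big)^2\le CT(\beta^2+T^4\alpha)\le CTm\alpha .
\]
Now \eqref{eq:master} gives $c\,m^{-1/2}\le CTm\alpha$, which is the first bound.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Inequality \eqref{eq:master} shows the only way to do better than $m^{-1/2}$. The positive triangle moment of typical vectors must be cancelled by triangles that have at least two vertices in a small exceptional set. We build such a set. First we record two laws whose leading error consists of triangles (Lemma~\ref{lem:start}). Then we define an auxiliary array in which the triangles cancel (Lemma~\ref{lem:cancel}), and we realize that array by inner products (Lemma~\ref{lem:real}).

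An array $Y$ is \emph{within $\varepsilon$ of} a function $g$ if $|\p(Y\in I)-\int_Ig\,d\gamma|\le\varepsilon$ for every rectangle $I$. A Borel function $a:\R\to[-1,1]$ is \emph{admissible} if $\int a\,d\gamma=0$. For any function $a$, put
\[
\cT_a(x)=\sum_{i<j<l}a(x_{ij})a(x_{il})a(x_{jl}).
\]
Given an admissible $a$ and a rectangle $I=\prod_eI_e$, let $q_e=\gamma(I_e)$ and $a_e=\int_{I_e}a\,d\gamma$. Then $|a_e|\le1-q_e$. We identify a graph $F$ on $\{1,\dots,p\}$ with its set of edges, and put
\[
J(F)=\prod_{e\in F}a_e\prod_{e\notin F}q_e,\qquad \pi(F)=\prod_{e\in F}(1-q_e)\prod_{e\notin F}q_e .
\]
The following facts let us sum over all graphs at no cost in $p$:
\begin{equation}\label{eq:J}
|J(F)|\le\pi(F),\qquad\sum_F\pi(F)=1 .
\end{equation}
In particular $|\int_I\cT_a\,d\gamma|\le1$.

\subsection{Two starting laws}

We use two known expansions for $k^{-1/2}(\xi^1+\dots+\xi^k)$, where the $\xi^i$ are independent copies of a centered vector $\xi\in\R^d$ with identity covariance.

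\begin{itemize}
\item \cite[Theorem 2.1]{Koike}. Suppose that $\xi$ has a Stein kernel $\tau$, that is, $\E\,\xi\cdot\nabla\varphi(\xi)=\E\ip{\tau(\xi)}{\nabla^2\varphi(\xi)}$ for all $\varphi\in C_b^2$. Suppose that the entries of $\xi$ and $\tau(\xi)$ have subexponential norms bounded by an absolute constant. If $d,k\ge3$ and $\log^3d\le k$, then the Edgeworth expansion through order $k^{-1/2}$ has error at most $C\log^3d\,\log k/k$ on every rectangle.
\item \cite[Theorem 20.1 and its corollaries]{BR}. Suppose that $\xi$ is bounded and its law has a nonzero absolutely continuous part. Then the Edgeworth expansion through order $k^{-1}$ has error $O(k^{-3/2})$ uniformly over convex sets, with a constant depending on the law of $\xi$.
\end{itemize}

\begin{lemma}\label{lem:start}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] Let $p\ge3$, $\ell=\log(kp)$ and $\nu=\cN(0,k^{-1/2}\mathrm{Id}_k)$. If $8\ell^3\le k$, then $K_\nu$ is within $C\ell^4/k$ of $1+\lambda\cT_a$, for some admissible $a$ and some $0<\lambda\le C\ell^{3/2}/\sqrt k$. In all cases $\rho(K_\nu,G)\le C\ell^2/\sqrt k$.
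\item[(b)] Let $p=3$. There is a law $\nu$ on $\R^{4k}$ such that $K_\nu$ is within $Ck^{-3/2}$ of $1+\lambda\cT_a+\lambda'\cT_{a'}$, for some admissible $a,a'$ and some $0<\lambda,\lambda'\le C(\log k)^{3/2}/\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $K_\nu$ is a normalized sum of $k$ copies of $\xi=(g_ig_j)_{i<j}$, where $g$ is standard Gaussian in $\R^p$. Gaussian integration by parts gives the Stein kernel $\tau_{ef}=\frac12\E[\ip{\nabla_g\xi_e}{\nabla_g\xi_f}\mid\xi]$. The inner product in this formula has the form $g_i^2+g_j^2$, $g_ig_j$ or $0$, so the hypotheses of the first expansion hold. The moment $\E\xi_e\xi_{e'}\xi_{e''}$ is $1$ if the three edges form a triangle, and $0$ otherwise. Hence $K_\nu$ is within $C\ell^4/k$ of
\begin{equation}\label{eq:edge}
1+k^{-1/2}\sum_{i<j<l}x_{ij}x_{il}x_{jl}.
\end{equation}
Take $T=\sqrt{6\ell}$, $a=h_T/T$ and $\lambda=T^3/\sqrt k$. In $L^1(\gamma)$, the function \eqref{eq:edge} differs from $1+\lambda\cT_a$ by at most $p^3e^{-T^2/2}=k^{-3}$. The last claim follows from \eqref{eq:J} if $9\ell^4\le k$, and is trivial otherwise.

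(b) Let $\zeta\in\R^4$ be uniform on $\{\pm e_1,\dots,\pm e_4\}$ with probability $2^{-1/2}$, and uniform on the unit sphere otherwise. For three independent copies, let $\xi_{ij}=2\ip{\zeta_i}{\zeta_j}$. The vector $\xi\in\R^3$ is bounded, and its law has an absolutely continuous part.

By sign symmetry, a mixed moment of $\xi$ vanishes unless its three exponents have the same parity. From $|\zeta|=1$ and $\E\zeta\zeta^T=\mathrm{Id}/4$ we get
\[
\E\xi_{12}^2=\E\xi_{12}^2\xi_{13}^2=1,\qquad\E\xi_{12}\xi_{13}\xi_{23}=\tfrac12 .
\]
The fourth moment of $\ip{\zeta_1}{\zeta_2}$ is $1/4$ given that both vectors are of the first kind, which has probability $1/2$. Otherwise it is $1/8$. So $\E\xi_{12}^4=3$, and all fourth cumulants of $\xi$ vanish.

Let $\nu$ be the law of $\sqrt2\,k^{-1/4}(\zeta^1,\dots,\zeta^k)$, with independent blocks. By the second expansion, $K_\nu$ is within $Ck^{-3/2}$ of
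\[
1+\frac{x_{12}x_{13}x_{23}}{2\sqrt k}+\frac{(x_{12}^2-1)(x_{13}^2-1)(x_{23}^2-1)}{8k}.
\]
Take $T=2\sqrt{\log k}$ and
\[
a=\frac{h_T}T,\qquad a'=\frac{h_T^2-\int h_T^2d\gamma}{T^2},\qquad\lambda=\frac{T^3}{2\sqrt k},\qquad\lambda'=\frac{T^6}{8k}.
\]
The truncation costs at most $CTe^{-T^2/2}\le Ck^{-3/2}$ in $L^1(\gamma)$.
\end{proof}

\subsection{An auxiliary array}

Let $r\in\{1,4,16,\dots\}$. There are three orthonormal bases $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of $\R^r$ such that $|\ip x{x'}|=r^{-1/2}$ whenever $x\in\mathcal B_i$, $x'\in\mathcal B_j$ and $i\ne j$. For $r=1$, let each basis be $\{1\}$. For $r=4$, take the standard basis, the vectors $\frac12(1,\pm1,\pm1,\pm1)$ with an even number of minus signs, and those with an odd number. For larger $r$, take tensor powers.

A \emph{label} is a pair $z=(i,x)$, where $i\in\{0,1,2\}$ is its \emph{class} and $x\in\pm\mathcal B_i$. Define
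\[
\omega\big((i,x),(j,x')\big)=-\sqrt r\,\ip x{x'}\one_{\{i\ne j\}}\ \in\{0,1,-1\}.
\]

\begin{lemma}\label{lem:labels}
Fix the classes of the vertices $1,\dots,p$. Let their labels $z_1,\dots,z_p$ be independent and uniform in these classes, and write $\omega_{ij}=\omega(z_i,z_j)$. For $j\notin A$, and for a graph $F$, let
\[
\psi_{j,A}=\E\Big[\prod_{i\in A}\omega_{ij}\ \Big|\ (z_i)_{i\in A}\Big],\qquad\Omega(F)=\E\prod_{e\in F}\omega_e .
\]
\begin{enumerate}
\item[(a)] $\psi_{j,A}=0$ if $|A|$ is odd, and $\E\psi_{j,A}^2\le1/r$ if $A\ne\emptyset$.
\item[(b)] $\Omega(F)=0$ if $F$ has a vertex of odd degree. If $F\ne\emptyset$, then $|\Omega(F)|\le r^{-1/2}$. If $F$ touches at least four vertices, then $|\Omega(F)|\le1/r$.
\item[(c)] For a triangle, $\Omega(F)=-r^{-1/2}$ if its three classes are distinct, and $\Omega(F)=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) follows from the symmetry $x\mapsto-x$. If some $i\in A$ has the same class as $j$, then $\psi_{j,A}=0$. Otherwise, let $x,x'$ be independent copies of the vector of $z_j$. The vector of each label has second moment matrix $\mathrm{Id}/r$, so
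\[
\E\psi_{j,A}^2=\E\ip x{x'}^{|A|}\le\p(x'=\pm x)=1/r.
\]

The first two claims of (b) follow from (a) by integrating out one vertex. Among four vertices touched by $F$, some two, $j$ and $j'$, have the same class. If they are adjacent, then $\Omega(F)=0$. If not, let $A$ and $A'$ be their neighborhoods and integrate out both vertices. This gives $|\Omega(F)|\le\E|\psi_{j,A}\psi_{j',A'}|\le1/r$.

For (c), distinct classes give $\Omega(F)=-r^{3/2}\tr\big((\mathrm{Id}/r)^3\big)=-r^{-1/2}$. Otherwise one factor is zero.
\end{proof}

Fix a law $\nu$ on $\R^k$, an admissible $a$, and $\beta\in(0,1]$. The \emph{auxiliary array} $Y$ is built as follows. The vertices independently receive the classes $0,1,2$ with probabilities $1-\beta$, $\beta/2$, $\beta/2$, and then uniform labels in their classes. Vertices of class $0$ are called \emph{ordinary}, and the others \emph{special}. Let $\cE_0,\cE_1,\cE_2$ be the sets of pairs with $0$, $1$, $2$ special vertices.
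\begin{itemize}
\item For $ij\in\cE_0$, put $Y_{ij}=\ip{V_i}{V_j}$, where the $V_i$ are i.i.d.\ with law $\nu$ and independent of everything else.
\item Given the labels, the other entries $Y_e$ are independent, with laws $(1+\omega_ea)\,d\gamma$.
\end{itemize}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\lambda>0$, and let $\beta\in(0,1)$ be the solution of $\frac32\beta^2=(1-\beta)^2\lambda\sqrt r$. In particular $\beta^2\le\lambda\sqrt r$.
\begin{enumerate}
\item[(a)] If $K_\nu$ is within $\varepsilon$ of $1+\lambda\cT_a$, then $\rho(Y,G)\le\varepsilon+5\lambda/\sqrt r$.
\item[(b)] Let $p=3$, let $a'$ be admissible, and let $\lambda'\ge0$. If $K_\nu$ is within $\varepsilon$ of $1+\lambda\cT_a+\lambda'\cT_{a'}$, then $Y$ is within $\varepsilon$ of $1+(1-\beta)^3\lambda'\cT_{a'}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Realization]\label{lem:real}
Let $p\ge3$, let $N$ be a positive multiple of $4r$, and put $\at(\nu)=\sup_x\p(\ip{V_1}{V_2}=x)$. There is a nonrandom law $\mu$ on $\R^{k+N}$ such that
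\[
\rho(K_\mu,Y)\le\frac{Cp^2\beta^2}N+p^2\at(\nu)+\frac{4\beta^2+\rho(K_\nu,G)}r .
\]
The last term can be omitted if $p=3$ or if $\beta=1$.
\end{lemma}

These two lemmas are proved in Section~\ref{sec:lemmas}. We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\rho\le1$, we may assume that $m$ is large.

\emph{The first bound.} Let $p=3$, $r=1$ and $N=4\lfloor m/16\rfloor$. Take $\nu$ from Lemma~\ref{lem:start}(b) with $k=\lfloor m/8\rfloor$. If $K_\nu$ is within $\varepsilon$ of some function, then $\at(\nu)\le\varepsilon$, because a point is an interval. So Lemmas~\ref{lem:cancel}(b) and~\ref{lem:real} give a law $\nu'$ on $\R^{4k+N}$ such that $K_{\nu'}$ is within $C(k^{-3/2}+\lambda/N)$ of $1+(1-\beta)^3\lambda'\cT_{a'}$.

Apply the same two lemmas to $\nu'$, with $a'$ in place of $a$ and $(1-\beta)^3\lambda'$ in place of $\lambda$. We obtain a law $\mu$ in dimension $4k+2N\le m$ with
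\[
\rho(K_\mu,G)\le C\Big(k^{-3/2}+\frac{\lambda+\lambda'}N\Big)\le C\Big(\frac{\log m}m\Big)^{3/2}.
\]

\emph{The second bound.} Take $\beta=1$ and $a=0$, so that $Y$ has the law of $G$. Apply Lemma~\ref{lem:real} with $r=k=1$, $\nu=\gamma$ and $N=4\lfloor(m-1)/4\rfloor$.

\smallskip
\emph{The third bound.} Let $\ell=\log(mp)$. For $p\ge\sqrt m$, use Lemma~\ref{lem:start}(a) with $k=m$. Now let $4\le p\le\sqrt m$. If $p\le\ell^2$, the second bound suffices, so assume $p>\ell^2$.

Take $\nu,a,\lambda$ from Lemma~\ref{lem:start}(a) with $k=\lfloor m/2\rfloor$. Then $\at(\nu)=0$, and $K_\nu$ is within $\varepsilon=C\ell^4/m$ of $1+\lambda\cT_a$. In particular $\rho(K_\nu,G)\le\lambda+\varepsilon$. Let $r$ be the largest power of $4$ not exceeding $m/p^2$. Since $4r\le m/4$, there is a multiple $N$ of $4r$ in $[m/4,m/2]$. Lemmas~\ref{lem:cancel}(a) and~\ref{lem:real} give
\[
\delta_p^*(m)\le C\Big(\varepsilon+\frac\lambda{\sqrt r}+\frac{p^2\lambda\sqrt r}N\Big)\le C\,\frac{\ell^4+\ell^{3/2}p}m\le\frac{C\ell^2p}m.\qedhere
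\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:cancel} and Lemma \ref{lem:real}}\label{sec:lemmas}

Both proofs use the following observation. If a graph $F$ has two disjoint edges, then
\begin{equation}\label{eq:cover}
\p(F\cap\cE_0=\emptyset)\le4\beta^2,
\end{equation}
because each of these edges must contain a special vertex.

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
(a) Fix a rectangle $I$ and condition on the classes. The probability that $Y\in I$ factors as
\[
P_0\cdot\E\prod_{e\notin\cE_0}(q_e+\omega_ea_e),\qquad\text{where }P_0=\p(Y_e\in I_e\text{ for all }e\in\cE_0).
\]
To estimate $P_0$, apply the hypothesis to the rectangle with sides $I_e$ on $\cE_0$ and $\R$ elsewhere. Triangles not contained in $\cE_0$ contribute nothing, since $\int a\,d\gamma=0$. Now expand the product and average over the classes:
\[
\Big|\p(Y\in I)-\sum_FJ(F)\,\theta(F)\Big|\le\varepsilon,\qquad\theta(F)=\E\big[\chi(F\cap\cE_0)\,\Omega(F\setminus\cE_0)\big].
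\]
Here $\chi$ is $1$ on the empty graph, $\lambda$ on triangles, and $0$ on all other graphs.

Clearly $\theta(\emptyset)=1$ and $J(\emptyset)=\gamma(I)$. Since $\chi$ is supported on graphs with even degrees, Lemma~\ref{lem:labels}(b) gives $\theta(F)=0$ if $F$ has a vertex of odd degree. For a triangle, Lemma~\ref{lem:labels}(c) and the choice of $\beta$ give
\begin{equation}\label{eq:zero}
\theta(F)=(1-\beta)^3\lambda-6(1-\beta)(\beta/2)^2r^{-1/2}=0 .
\end{equation}
Every remaining graph has two disjoint edges, since a graph whose edges pairwise meet is a star or a triangle. For such a graph, the event $F\cap\cE_0=\emptyset$ contributes at most $4\beta^2/r$ to $|\theta(F)|$, by \eqref{eq:cover} and Lemma~\ref{lem:labels}(b). If $F\cap\cE_0$ is a triangle, then $F\setminus\cE_0\ne\emptyset$, so this event contributes at most $\lambda/\sqrt r$. Thus $|\theta(F)|\le5\lambda/\sqrt r$, and \eqref{eq:J} finishes the proof.

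(b) Condition on the classes. If all three vertices are ordinary, then $Y$ has the law of $K_\nu$. If exactly two are ordinary, then their entry is within $\varepsilon$ of a standard Gaussian on every interval. By Lemma~\ref{lem:labels}(b), the other two entries are then independent standard Gaussians, independent of the first. If at most one vertex is ordinary, then $Y$ has density $1+\Omega(\triangle)\cT_a$ with respect to $\gamma$, where $\triangle$ is the full triangle. Averaging over the classes, the coefficient of $\cT_a$ vanishes by \eqref{eq:zero}, and the coefficient of $\cT_{a'}$ is $(1-\beta)^3\lambda'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Each special vertex will choose one of $N$ \emph{types}. Assign a special label $z(t)$ to each type $t\in\{1,\dots,N\}$, using each of the $4r$ special labels equally often. A uniform type then has a uniform special label. Let $M$ be a symmetric $N\times N$ matrix with zero diagonal. Draw its entries $M_{tt'}$, $t<t'$, independently from the laws $(1+\omega(z(t),z(t'))a)\,d\gamma$.

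\smallskip
\emph{Step 1: fixing $M$.}
For $\tau\in\{1,\dots,N\}^s$, let $M_\tau=(M_{\tau_i\tau_j})_{i<j\le s}$. Let $P_\tau$ be the product over $i<j\le s$ of the laws $(1+\omega(z(\tau_i),z(\tau_j))a)\,d\gamma$. For $A\subset\{1,\dots,s\}$, let $\psi_A(\tau)$ be the average of $\prod_{i\in A}\omega(z,z(\tau_i))$ over the labels $z$ of class $0$. With $\tau$ uniform, put
\[
\Delta_s=\sup_{A,\ I\text{ rectangle}}\Big|\E_\tau\,\psi_A(\tau)\big(\one_{\{M_\tau\in I\}}-P_\tau(I)\big)\Big|,
\]
and $\Delta_0=\Delta_1=0$. We claim that
\begin{equation}\label{eq:Delta}
\E_M\Delta_s\le Cs(s-1)/N .
\end{equation}
Since $\Delta_s\le1$, we may assume that $2\le s\le\sqrt N/2$. Tuples with a repeated type have probability at most $\binom s2/N$. So it suffices to treat $\tau$ uniform among the tuples without repetition. For each of these, $M_\tau$ has law $P_\tau$.

Choose a prime $Q\in[N/(2s),N/s]$, and note that $Q\ge s$. Let $\iota$ be a uniformly random injection of $\{1,\dots,s\}\times\mathbb F_Q$ into the set of types. Consider the $Q^2$ tuples
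\[
\tau^{x,y}=\big(\iota(i,x+iy)\big)_{i\le s},\qquad x,y\in\mathbb F_Q .
\]
Each is uniform among the tuples without repetition. By Jensen's inequality, it suffices to bound the expected supremum for a fixed $\iota$, with $\E_\tau$ replaced by the average over these $Q^2$ tuples. Two of them share at most one type, so the arrays $M_{\tau^{x,y}}$ are independent.

Rectangles in dimension $\binom s2$ have VC dimension $s(s-1)$. There are $2^s$ functions $\psi_A$, each bounded by $1$. Hence, for $0<\eta<1$, the functions $\psi_A\one_I$ have $\eta$-covering number at most $(2/\eta)^{Cs^2}$ in $L^2$ of any probability measure \cite[Theorem 8.3.18]{Ver}. Symmetrization, which needs only independence, and Dudley's inequality \cite[Theorem 8.1.3]{Ver} bound the expected supremum by
\[
\frac CQ\int_0^1\sqrt{s^2\log(2/\eta)}\,d\eta\le\frac{Cs^2}N .
\]
This proves \eqref{eq:Delta}. The number $s$ of special vertices is binomial, with $\E s(s-1)\le p^2\beta^2$. We can therefore fix one matrix $M$ for which
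\begin{equation}\label{eq:goodM}
\E_s\Delta_s\le Cp^2\beta^2/N .
\end{equation}

\emph{Step 2: reading the special entries from $M$.}
Generate the labels of the special vertices from independent uniform types $\tau_i$. Let $Y^M$ be the array $Y$ with each entry $Y_{ij}$, $ij\in\cE_2$, replaced by $M_{\tau_i\tau_j}$. Fix a rectangle $I$, and condition on the set of ordinary vertices. Let $I_2=\prod_{e\in\cE_2}I_e$, and let $P_0$ be as in the previous proof. Define $J_1$ and $\pi_1$ like $J$ and $\pi$, with the products restricted to $\cE_1$.

Expand $\prod_{e\in\cE_1}(q_e+\omega_ea_e)$ and average over the ordinary labels. The difference between the conditional probabilities of $Y^M\in I$ and $Y\in I$ is
\[
P_0\sum_{F\subset\cE_1}J_1(F)D(F),\qquad
D(F)=\E_\tau\Big[\big(\one_{\{M_\tau\in I_2\}}-P_\tau(I_2)\big)\prod_{j\text{ ordinary}}\psi_{A_j}(\tau)\Big],
\]
where $A_j$ is the neighborhood of $j$ in $F$.

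If at most one $A_j$ is nonempty, then $|D(F)|\le\Delta_s$. If some $|A_j|$ is odd, then $D(F)=0$. In the remaining case, two of the $A_j$ have at least two elements. Then $F$ has two disjoint edges, and $|D(F)|\le1/r$ by Lemma~\ref{lem:labels}(a) and Cauchy--Schwarz. This case cannot occur if $p=3$ or $\beta=1$.

Let $\mathcal G$ be the family of graphs with two disjoint edges. Since $P_0\le\prod_{e\in\cE_0}q_e+\rho(K_\nu,G)$, the remaining case contributes at most
\[
\frac{P_0}r\sum_{F\subset\cE_1,\,F\in\mathcal G}\pi_1(F)\le\frac1r\Big(\rho(K_\nu,G)+\sum_{F\in\mathcal G}\pi(F)\one_{\{F\cap\cE_0=\emptyset\}}\Big).
\]
Here we used that adding edges of $\cE_2$ keeps a graph in $\mathcal G$. Average over the set of ordinary vertices, and use \eqref{eq:J}, \eqref{eq:cover} and \eqref{eq:goodM}. This gives
\begin{equation}\label{eq:YM}
\rho(Y^M,Y)\le\frac{Cp^2\beta^2}N+\frac{\rho(K_\nu,G)+4\beta^2}r,
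\end{equation}
without the last term if $p=3$ or $\beta=1$.

\smallskip
\emph{Step 3: the vectors.}
For large $\Lambda$ the matrix $M+\Lambda\,\mathrm{Id}$ is positive definite. Let $B$ be its positive square root. We define $\mu$ as the law of the following vector $U\in\R^k\times\R^N$.
\begin{itemize}
\item With probability $\beta$, choose a uniform type $t$ and put $U=(0,Be_t)$.
\item Otherwise, choose a uniform label $z$ of class $0$ and put $U=(V,B^{-1}\xi)$. Here $V$ has law $\nu$ and is independent of $(z,\xi)$. Given $z$, the coordinates $\xi_t$ are independent, with laws $(1+\omega(z,z(t))a)\,d\gamma$.
\end{itemize}
Two special vectors of types $t\ne t'$ have inner product $M_{tt'}$. An ordinary vector and a special vector of type $t$ have inner product $\xi_t$. Two ordinary vectors have inner product $\ip V{V'}+\xi^TB^{-2}\xi'$.

Suppose that we drop the terms $\xi^TB^{-2}\xi'$. Given that the special vertices have distinct types, the resulting array has the same law as $Y^M$. The types fail to be distinct with probability at most $p^2\beta^2/N$.

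It remains to restore these terms, which tend to $0$ almost surely as $\Lambda\to\infty$. If $|\xi^TB^{-2}\xi'|\le\eta$, then the term affects membership in an interval only when $\ip V{V'}$ is within $\eta$ of one of the two endpoints. As $\eta\downarrow0$, we have $\sup_x\p(|\ip V{V'}-x|\le\eta)\to\at(\nu)$. Therefore
\[
\limsup_{\Lambda\to\infty}\rho(K_\mu,Y^M)\le\frac{p^2\beta^2}N+2\binom p2\at(\nu).
\]
Take $\Lambda$ large and combine this with \eqref{eq:YM}.
\end{proof}

\section{Random projection}\label{sec:proj}

\subsection{From laws to maps}

\begin{proof}[Proof of Theorem \ref{thm:maps}]
Given the randomness of $f$, the vectors $f(X_1),\dots,f(X_p)$ are i.i.d.\ with some law $\mu$. So $W_f$ has the law of $K_\mu$, and $\rho(W_f,G)\ge\delta_p(m)$.

If the law of $X_1$ has no atoms, then every Borel probability measure on $\R^m$ is its image under some Borel map. Hence the infimum of $\rho(W_f,G)$ over nonrandom $f$ equals $\delta_p^*(m)$. Both bounds on $\rho(W_f,W)$ now follow from the triangle inequality.

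Under the last assumption, $W$ is a normalized sum of $n$ i.i.d.\ centered vectors with identity covariance and a finite third moment. The multivariate Berry--Esseen theorem for convex sets \cite{BR} gives $\varepsilon_n=O(n^{-1/2})$.
\end{proof}

We can now compare projections with the best maps. For standard Gaussian data, an orthogonal projection onto $m$ dimensions, multiplied by $m^{-1/4}$, produces the law $\nu=\cN(0,m^{-1/2}\mathrm{Id}_m)$. By the central limit theorem, the projection of \cite{DPZ} produces the same law in the limit $n\to\infty$. For $p\ge3$ and large $m$,
\[
\frac c{\sqrt m}\le\rho(K_\nu,G)\le\frac{C\log^2(mp)}{\sqrt m}.
\]
The upper bound is Lemma~\ref{lem:start}(a). For the lower bound, apply \eqref{eq:edge} to three of the vectors. Their inner products are all positive with probability
\[
\tfrac18+(2\pi)^{-3/2}m^{-1/2}+O(m^{-1}\log m).
\]
Up to logarithms, projection is therefore optimal among all maps when $p\ge\sqrt m$. It loses a factor $\sqrt m/p$ when $4\le p\le\sqrt m$, and a factor $m$ when $p=3$.

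\subsection{Discussion and open questions}

The two halves of the proof describe the same trade-off. Ignore logarithms, and let the exceptional set have mass $\beta$. Large inner products then appear in the sample with probability about $p^2\beta^2/m$. To cancel the triangle moment we need $\beta^2\ge m^{-1/2}$. For three vectors this is the only constraint, and it gives $m^{-3/2}$. A fourth vector reveals the four-cycles through the exceptional set, whose moment is about $1/(m\beta^2)$. The two errors balance at $\beta^2=1/p$, which gives $p/m$. This choice meets the constraint $\beta^2\ge m^{-1/2}$ exactly when $p\le\sqrt m$.

We have not determined the logarithmic factors. For three vectors the bounds differ by a factor $\log^2m$. For $p\ge\sqrt m$ we do not know whether $\delta_p(m)\ge c\,m^{-1/2}$ holds with no logarithmic loss.

The constructions that beat $p^2/m$ use a few very long vectors. It would be interesting to find the best rate when the law of the norms must be preserved as well. Finally, our lower bound on the distance to the original inner products is informative only when $\varepsilon_n<\delta_p(m)$. Some such restriction is unavoidable, since a multiple of the identity has no error when $m=n$. The best rate when $m$ is comparable to $n$ remains open.

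\begin{thebibliography}{99}
\small
\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18 (2009).
\bibitem{BR} R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{MUB} P.~O. Boykin, M.~Sitharam, M.~Tarifi and P.~Wocjan. Real mutually unbiased bases. arXiv:quant-ph/0502024.
\bibitem{BBH} M.~Brennan, G.~Bresler and B.~Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.
\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49 (2016).
\bibitem{CGW} F.~R.~K. Chung, R.~L. Graham and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica} 9 (1989).
\bibitem{DPZ} J.~Duan, I.~Popescu and F.~Zhou. A product-CLT and its application in invariance principle of random projection. arXiv:2106.14825.
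\bibitem{DV} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68 (2004).
\bibitem{FK} X.~Fang and Y.~Koike. High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002).
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{JiangLi} T.~Jiang and D.~Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28 (2015).
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26 (1984).
\bibitem{KR} B.~S. Kashin and A.~A. Razborov. Improved lower bounds on the rigidity of Hadamard matrices. \emph{Math. Notes} 63 (1998).
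\bibitem{Koike} Y.~Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, version of March 2026.
\bibitem{LN1} K.~G. Larsen and J.~Nelson. The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction. ICALP 2016; arXiv:1411.2404.
\bibitem{LN2} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. FOCS 2017; arXiv:1609.02094.
\bibitem{Maronna} R.~A. Maronna. Robust $M$-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4 (1976).
\bibitem{Pinelis} I.~Pinelis. The exp-normal distribution is infinitely divisible. arXiv:1803.09838.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
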